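# Sharp Sample Complexity for PAC Submodular Maximization across Budgets and Amplitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

When is it expensive to select a good set from noisy marginal gains? We study monotone submodular maximization with $n$ items, budget $k$ and unit Gaussian noise. The output must have value at least $(1-1/e)\mathrm{OPT}_k-\varepsilon$ with probability $1-\delta$. The best earlier bound is $\widetilde O(nk^2/\varepsilon^2)$ observations. For $k\le0.9n$, $\varepsilon\le1$ and $\delta\le0.05$, we show that the minimax expected cost is, up to universal constants,
$$\frac n{\varepsilon^2}\Big[k^2\Big(1-\frac1e-\frac kn\Big)_+^4+\log\frac1\delta\cdot\min\Big\{k,\log\frac1\delta\Big\}\Big].$$
This removes the logarithmic gap and settles the dependence on confidence. It also reveals a transition at $k=(1-1/e)n$, where the factor $k^2$ disappears. We further determine the cost at each amplitude. For fixed $\delta$, $2\le k\le n/8$ and optimal value of order $A\ge4\varepsilon$, it is of order
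$$n+\min\{nk^2/(A\varepsilon),\ nk^3/A^2,\ n^2k/A^2\}.$$
The upper bounds use selection rules that measure most candidates coarsely. The lower bounds allow arbitrary adaptive queries.

## 1 Introduction

Let $f$ be a normalized monotone submodular function, and write $V=\max_{|S|\le k}f(S)$ and $\rho=1-1/e$. A learner who observes noisy marginal gains must return a set $C$ of size at most $k$ with
$$\mathbb P_f\{f(C)\ge\rho V-\varepsilon\}\ge1-\delta.\tag{1}$$

The closest earlier work is Anonymous (2026), cited below as [A]. Its main theorem achieves (1) with
$$O\Big(\frac{nk^2}{\varepsilon^2}\log\frac k\delta\,\log\frac{n\log(k/\delta)}\delta\Big)$$
observations, and it proves the lower bound $\Omega(nk^2/\varepsilon^2)$ for $k\le n/8$. It leaves three questions open: the dependence on $\delta$, the cost at intermediate values of $V$, and the cost at a given $V$ when $n=O(k)$. We answer the first for the minimax cost, and the other two for every fixed $\delta\le0.05$ and $n\ge8k$.

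**The minimax observation cost.** For $k\le n/2$ the cost has exact order $nk(k+\log(1/\delta))/\varepsilon^2$. For larger budgets, the leading term decays as the fourth power of the distance from $k/n$ to $\rho$. Once $k\ge\rho n-O(\sqrt n)$, only $O(n/\varepsilon^2)$ observations are needed at fixed confidence.

**Dependence on amplitude.** Write the target as $(\rho-\zeta)V$. At fixed $V$ and $\delta$, the cost grows linearly in $1/\zeta$, and it stops growing at $\zeta=\max\{1/k,k/n\}$. Table 1 gives representative cases.

*Table 1: Minimax expected observation costs. The last three rows fix $\delta\le0.05$, and the last two fix $\varepsilon\le1/10$.*

| Regime | Upper bound in [A] | This work |
|---|---|---|
| All $f$, $k\le n/2$ | displayed above | $\Theta(nk(k+\log(1/\delta))/\varepsilon^2)$ |
| All $f$, $\rho n\le k\le0.9n$ | $\widetilde O(nk^2/\varepsilon^2)$ | $\Theta(n/\varepsilon^2)$ |
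| $V\in[k,2k]$, $n\ge64k^2$ | $\widetilde O(nk^2)$ | $\Theta(nk)$ |
| $V\in[k,2k]$, $n=8k$ | $\widetilde O(nk^2)$ | $\Theta(n)$ |

## 2 Model and main results

Let $\mathcal F_n$ be the class of monotone submodular functions on $2^{[n]}$ with $f(\varnothing)=0$. A query $(S,i)$ with $i\notin S$ returns $\Delta_f(S,i)=f(S\cup\{i\})-f(S)$ plus fresh $N(0,1)$ noise. An algorithm is *correct* if it stops almost surely and satisfies (1) on all of $\mathcal F_n$. Let $T$ be its number of observations. As in [A], put
$$C^*=\inf_{\text{correct}}\ \sup_f\mathbb E_fT,\qquad C_A^*=\inf_{\text{correct}}\ \sup_{f:\,A\le V\le2A}\mathbb E_fT.$$

The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. Throughout,
$$\ell=\log(4/\delta),\qquad\gamma=(\rho-k/n)_+,\qquad U=V+\varepsilon,\qquad a=\max_if(\{i\}),$$
so that $a\le V\le ka$. For $x\ge\varepsilon$, define the nonincreasing functions
$$\theta(x)=\max\Big\{\frac\varepsilon x,\frac1k,\frac kn\Big\},\qquad\Phi(x)=\frac{k^2}{x^2\theta(x)},\qquad\Gamma(x)=n\Phi(x)\Big(1+\frac\ell{k\theta(x)}\Big).$$

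**Theorem 1 (Uniform upper bound).** *For $1\le k<n$, $0<\varepsilon\le1$ and $0<\delta\le1/2$,*
$$C^*\lesssim\frac n{\varepsilon^2}\big(k^2\gamma^4+\ell\min\{k,\ell\}\big).\tag{2}$$

**Theorem 2 (Upper bound at each amplitude).** *Let $1\le k<n$, $\varepsilon>0$ and $0<\delta\le1/2$. Then $C_A^*\lesssim n\ell+\Gamma(A)$ for every $A\ge\varepsilon$. Moreover, one correct algorithm with inputs $n,k,\varepsilon,\delta$ satisfies, for every $f$,*
$$\mathbb E_fT\lesssim n\ell+\Gamma(U)+\Phi(U)\log\log(eU/\varepsilon).\tag{3}$$

The last term is absorbed by $\Gamma(U)$ unless $U/\varepsilon$ is doubly exponential in $n$. It is always at most $k^2/\varepsilon^2$. So for $\varepsilon\le1$, (3) implies
$$C^*\lesssim nk(k+\ell)/\varepsilon^2.\tag{4}$$

**Theorem 3 (Matching lower bounds).** *Let $\varepsilon>0$ and $0<\delta\le0.05$.*

*(a) If $1\le k\le0.9n$, then $C^*\gtrsim n\varepsilon^{-2}(k^2\gamma^4+\ell\min\{k,\ell\})$.*

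*(b) If $2\le k\le n/8$ and $A\ge4\varepsilon$, then $C_A^*\gtrsim n+\Gamma(A)$.*

In these ranges, the bounds on $C^*$ match in all four parameters. The bounds on $C_A^*$ match for every fixed $\delta$, and also jointly in $\delta$ when $A\theta(A)\le\sqrt k$. The expected running times are polynomial in the stated bounds.

Our upper bounds concern expected cost. The deterministic cap of [A] can be kept as well: run at confidence $\delta/2$ and switch to the algorithm of [A] on reaching its cap. The switch at most doubles the expected cost.

## 3 Greedy selection with randomly handicapped candidates

### 3.1 The local selector

Fix a context $S$ and let $v_i=\Delta_f(S,i)$. For $i\in S$, set $v_i=0$ and simulate the observations. The procedure $\mathrm{Select}(S;h,\nu,\tau)$ draws a rate-one Poisson process on $[0,\tau]$ and gives each arrival an independent uniform label in $[n]$. For an arrival at time $t$, put
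$$\sigma_t=\nu+ht,\qquad x_t=\sigma_t/\nu,\qquad L_t=\lceil\log_2((1+t_0)x_t)\rceil,\qquad\text{where }t_0=\nu/h.$$
The arrival has independent batches $m=0,\dots,L_t$ of observations of its label, of sizes
$$N_{t,m}=\lceil8\nu^{-2}x_t^{-3/2}2^{m/2}\rceil.$$
Its *score* is its smallest batch mean minus $2\sigma_t$. The arrival with the largest score wins, and its label is returned. If there are no arrivals, any label is returned.

Batches are observed lazily. An arrival's provisional score uses its batches observed so far, and is initially $+\infty$. Repeatedly take an arrival with the largest provisional score. Return it if it is complete, and otherwise observe its next batch. Provisional scores only decrease, so this finds the winner. In the analysis, all batches are generated in advance.

Call an arrival with label $i$ *reliable* if its score is at least $v_i-3\sigma_t$.

**Lemma 4 (Selector).**

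*(a) Given its time and label, each arrival is reliable with probability at least $1/2$.*

*(b) There is a variable $Z\ge0$ with $\mathbb P(Z>z)\le e^{-8z/\nu}$ such that every arrival has score at most $v_i-\sigma_t+Z$.*

*(c) The expected cost is $\lesssim(1+h/\nu)\big(\tau+\nu/h+1/(h\nu)\big)$.*

*Proof.* (a) We have $N_{t,m}\sigma_t^2\ge8\cdot2^{m/2}$. Gaussian tails bound the failure probability by $\sum_m\exp(-4\cdot2^{m/2})<1/2$.

(b) Put $\omega=\sqrt{1+t_0}$. The last batch has size at least $8\omega/(\nu^2x_t)$. Its mean therefore exceeds $v_i+\sigma_t+z$ with probability at most $\exp(-4\omega x_t-8z/\nu)$. The expected number of such arrivals is at most
$$e^{-8z/\nu}\,t_0e^{-4\omega}/(4\omega)\le e^{-8z/\nu}.$$

(c) We use the Mecke formula (Last & Penrose, 2017, Theorem 4.1). For a Poisson process $\Pi$ with intensity $\mu$ and a function $\psi\ge0$, it states that $\mathbb E\sum_{x\in\Pi}\psi(x,\Pi\setminus x)=\int\mathbb E\psi(x,\Pi)\,d\mu(x)$. We may thus compare an arrival $(t,i)$ with an independent copy $M$ of the largest score.

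Given $M$, let $P_m$ be the probability that the provisional score after $m$ batches is at least $M$. This bounds the probability that batch $m$ is observed. Consider the event that a given batch mean is at least $M+2\sigma_t$.

- If $v_i-2\sigma_t\le M$, it has probability at most $1/2$, so $P_m\le2^{-m}$.
- Otherwise it has probability at least $1/2$, so $P_m\le2^{L_t+1-m}P_{L_t+1}$.

Since $\sum_mN_{t,m}2^{-m}\lesssim c_t:=1+\nu^{-2}x_t^{-3/2}$, the arrival has conditional expected cost $\lesssim c_t(1+2^{L_t}P_{L_t+1})$. There is at most one winner, so $\int_0^\tau\mathbb EP_{L_t+1}\,dt\le1$. The total expected cost is therefore
$$\lesssim\int_0^\tau c_t\,dt+\sup_{t\le\tau}c_t2^{L_t}\lesssim\tau+t_0\nu^{-2}+(1+t_0)(1+\tau/t_0+\nu^{-2}).$$
This gives (c). ∎

For $K\ge1$, let $\mathrm{Scan}(\nu,K)=\mathrm{Select}(\varnothing;\nu/n,\nu,20nK)$. A best singleton has a reliable arrival except with probability $e^{-10K}$. Also $\sigma_t\le21K\nu$ throughout, and $\mathbb P(Z>2K\nu)\le e^{-16K}$. Hence the returned label $i$ satisfies
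$$\mathbb P\{f(\{i\})\ge a-65K\nu\}\ge1-2e^{-10K},\quad\text{at expected cost}\lesssim nK+n/\nu^2.\tag{5}$$

### 3.2 One greedy run

**Algorithm 1.** The inputs are a tolerance $\varepsilon$, a scale $B\ge\varepsilon$ and a number $K\in[1,k\vartheta]$, where
$$\eta=10^{-6},\qquad\vartheta=\max\{\varepsilon/B,\ 1/k,\ \eta k/n\},\qquad d=\eta B/k.$$

1. Let $S_1$ consist of the label returned by $\mathrm{Scan}(\eta\vartheta B/K,K)$.
2. For $j=1,\dots,k-1$, obtain $S_{j+1}$ by adding $\mathrm{Select}(S_j;h_j,\nu_j,\tau_j)$ to $S_j$, where
$$w_j=1-\frac jk,\quad u_j=w_j+\vartheta,\quad h_j=\frac{ku_jd}{60n},\quad\nu_j=\frac{\vartheta d}{\sqrt{u_j}},\quad\tau_j=\frac{32n}k\Big(\frac K\eta+\log\frac1{w_j}\Big).$$
3. Return $S_k$.

**Proposition 5.** *Algorithm 1 has expected cost $\lesssim nK+n\Phi(B)$ on every $f$. If $B\le U$, then with probability at least $1-e^{-8K}$,*
$$f(S_k)\ge\rho V-\varepsilon+\eta\vartheta B.\tag{6}$$

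*Proof of the cost bound.* We have $\eta\theta(B)\le\vartheta\le\theta(B)\le1$ and $h_j/\nu_j\le1/\eta$. Comparison with integrals gives
$$\sum_j\tau_j\lesssim nK,\qquad\sum_j\frac{\nu_j}{h_j}\le120n\sqrt\vartheta,\qquad\sum_j\frac1{h_j\nu_j}\le\frac{120n}{\vartheta d^2}.$$
Apply Lemma 4(c). By (5), the scan adds $\lesssim nK+n/d^2$. ∎

## 4 Controlling the trajectory through its optimal picks

**Proof mechanism.** A handicap can make the selector overlook an optimal item. On the other hand, each optimal item that is selected leaves fewer of them to share the remaining gap, which improves every later greedy step. We credit each such pick with a bonus and show that the bonuses pay for the handicaps. Following [A], we sum signed deficits through an exponential moment, and use the initial singleton to absorb their fluctuation.

### 4.1 An exponential moment with a bonus

**Lemma 6.** *Let $G:[0,\infty)\to[0,1]$ be nonincreasing and zero on $[a',\infty)$, and put $\bar x=\int_0^\infty G$. Suppose $W\ge0$ satisfies*
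$$\mathbb P(W\le t)\le F(t):=\exp\Big(-\beta\int_t^{t+D}G\Big)\qquad(t\ge0).$$
*If $\lambda,b>0$ satisfy $\beta(1-e^{-\lambda b})\ge2\lambda$ and $\beta D\ge4\lambda a'+4+2\log_+(2\bar x/b)$, then*
$$\mathbb E\exp\big(\lambda(\bar x-W-2b\mathbf 1\{W>0\})\big)\le1.$$

*Proof.* By monotonicity, assume that $W$ has distribution function $F$. Put
$$c=\beta D/2-\lambda a',\qquad H(t)=\int_t^\infty G\le a'G(t).$$
Then $c\ge2$ and $e^{-c}\bar x\le b/2$. On $[0,a']$, define the Lipschitz function
$$J(t)=F(t)+e^{-\lambda b}\int_t^{a'}e^{-\lambda(s-t)}F'(s)\,ds\ \ge F(t).$$
Thus $J(0)=\mathbb Ee^{-\lambda(W+b\mathbf 1\{W>0\})}$. Almost everywhere,
$$J'=(1-e^{-\lambda b})F'+\lambda(J-F)\ge\lambda\big[2(G(t)-G(t+D))F+J-F\big].$$
Let $t_*$ be the least $t$ with $J(t)\le e^{-\lambda H(t)}$. It exists because equality holds at $a'$. For almost every $t<t_*$, one of two cases applies.

- If $G(t+D)\le G(t)/2$, then $J'\ge\lambda(GF+J-F)\ge\lambda GJ$.
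- Otherwise $F\le e^{-\beta DG/2}$, while $J\ge e^{-\lambda a'G}$. Hence $J'/J\ge\lambda(1-e^{-cG})$. By concavity this is at least $\lambda(1-e^{-c})G$, and it is at least $\lambda G$ when $G\le1/2$.

Suppose $G(D)\le1/4$. The second case then forces $G(t)\le1/2$, so $J'/J\ge\lambda G$ in both cases. Integrating over $[0,t_*]$ gives $J(0)\le e^{-\lambda\bar x}$, which suffices.

Suppose $G(D)>1/4$. Integration now gives $J(0)\le e^{-\lambda(1-e^{-c})\bar x}\le e^{-\lambda\bar x}/z$, where $z=e^{-\lambda b/2}$. In addition, $F(0)\le e^{-\beta D/4}\le e^{-\lambda\bar x}/2$. Therefore
$$\mathbb Ee^{-\lambda(W+2b\mathbf 1\{W>0\})}=(1-z^2)F(0)+z^2J(0)\le e^{-\lambda\bar x}\Big(\frac{1-z^2}2+z\Big)\le e^{-\lambda\bar x}.\qquad∎$$

### 4.2 One round

We now prove (6). Assume $B\le U$, fix an optimal $k$-set $S^*$, and put
$$R_j=V-f(S_j),\quad H_j=|S_j\cap S^*|,\quad\kappa=\frac U{8k},\quad\Sigma=a+\vartheta B,\quad\lambda=\frac K{\eta\Sigma}.$$
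Then $\lambda d\le1$, $\lambda a\le K/\eta$ and $h_j,\nu_j\le d\le\kappa/4$.

If some $R_j\le U/4$, then $f(S_k)\ge\rho V-\varepsilon+U/10$, and (6) holds. By (5), this settles $k=1$. Let $k\ge2$, and call round $j$ *active* if $R_j>U/4$, that is, if $R_j/k>2\kappa$. Set
$$\mu_j=\frac{R_j+\kappa H_j}k\le9\kappa,\qquad b_j=\frac{w_j\kappa}4+\vartheta d\ge u_jd.$$

Fix an active round and drop its index. Let $P=S^*\setminus S$. Condition on the past and on all arrivals with labels outside $P$, including their scores. Let $M$ be the largest of those scores, or $-\infty$ if there are none. The arrivals with labels in $P$ remain an independent Poisson process. Define
$$y=\max\{M+3\nu,-h\},\qquad W=\max\,(v_i-y-3ht)_+,$$
where the second maximum runs over reliable arrivals $(t,i)$ with $i\in P$, and is zero if there are none.

Put $m=|P|=k-H$, $m'=\max\{m,k/2\}$ and $G_0(z)=|\{i\in P:v_i-y>z\}|/m'$. By Lemma 4(a), each label has reliable arrivals at rate at least $1/(2n)$. Thus
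$$\mathbb P(W\le z)\le\exp\Big(-\beta\int_z^{z+D}G_0\Big),\qquad\beta=\frac k{12nh}=\frac5{ud},\quad D=3h\tau.$$

Submodularity gives $\sum_{i\in P}v_i\ge R$, so $\int G_0\ge(R-my)/m'$. This is at least $\mu-y$:

- If $m\ge k/2$, use $R/m\ge(R/k)(1+H/k)\ge\mu$.
- If $m<k/2$, then $y\ge-h$ gives $(R-my)/m'\ge2R/k-h-y\ge\mu-y$.

Scale $G_0$ down to a function $G$ with integral $\bar x=(\mu-y)_+\le10\kappa$. We check Lemma 6 with $a'=a+h$. Since $\lambda ud\le2$, we have $1-e^{-\lambda b}\ge0.4\lambda ud$, which is its first condition. The second follows from
$$\beta D=8K/\eta+8\log(1/w),\qquad\lambda a'\le K/\eta+1,\qquad2\bar x/b\le80/w.$$
Consequently $\xi=\mu-y-W-2b\mathbf 1\{W>0\}$ satisfies $\mathbb E[e^{\lambda\xi}\mid\text{past}]\le1$.

Let $t_1$ be the minimum of $1$ and the first arrival time, and let $g$ be the true gain of the round. We claim that
$$g\ge y+W-3\nu+ht_1-Z.$$
By Lemma 4(b), $g$ is at least the winning score plus $ht_1-Z$. There are three cases.

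- If $W>0$, an arrival from $P$ has score at least $y+W-3\nu>M$. The claim holds, and the winner lies in $P$.
- If $W=0$ and $y=M+3\nu$, the claim holds because the winning score is at least $M$.
- If $W=0$ and $y=-h$, the right side is nonpositive.

Let $I_j$ indicate that a new optimal item is selected. We have shown that in an active round,
$$g_j\ge\mu_j-2b_jI_j+\frac{h_j}3-4\nu_j-\Big[\xi_j+(Z_j-\nu_j)+h_j\Big(\frac13-t_{1,j}\Big)\Big].\tag{7}$$
Each of the three bracketed terms has conditional exponential moment at most one at $\lambda$. For the second, $\mathbb Ee^{\lambda Z}\le(1-\lambda\nu/8)^{-1}\le e^{\lambda\nu}$. For the third, $\mathbb Et_1=\rho$ and convexity give $\mathbb Ee^{-\lambda ht_1}\le1-\rho(1-e^{-\lambda h})\le e^{-\lambda h/3}$.

### 4.3 Later rounds repay the bonuses

Put $q=1-1/k$ and $\omega_j=q^{k-1-j}\in[1/e,1]$. Set the bracketed terms to zero in inactive rounds. By Jensen's inequality, iteration and Markov's inequality, each of their three $\omega$-weighted sums is at most $10K/\lambda=10\eta\Sigma$, except with probability $e^{-10K}$. Including the scan, the failure probability is at most $5e^{-10K}\le e^{-8K}$.

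On the success event, we may assume that every round is active. Unfolding $R_{j+1}=R_j-g_j$ with (7) gives
$$R_k\le q^{k-1}(V-a)+95\eta\Sigma+\sum_j\omega_j\Big(2b_jI_j-\frac{\kappa H_j}k\Big)+4\sum_j\nu_j-\frac1{3e}\sum_jh_j.\tag{8}$$

The first term contains the reserve identified in [A]. Using $q^{k-1}\ge1/e$, $V\le ka$ and $q^k\le e^{-1-1/(2k)}$, we get
$$q^{k-1}(V-a)-V/e\le ka(q^k-1/e)\le-a/9.$$

The weights increase, so $\sum_j\omega_jH_j\ge\sum_j\omega_jI_j(k-1-j)$. Also $(k-1-j)/k\ge w_j/2$ for $j\le k-2$. The first sum in (8) is therefore at most
$$\frac\kappa{2k}+2k\vartheta d\le\frac{a+\varepsilon}{32}+2\eta\Sigma.$$

Finally, $\sum_j\nu_j\le2k\vartheta d\le2\eta\Sigma$ and $\sum_jh_j\ge\eta kB/(240n)$. Since $\Sigma\le2(a+\varepsilon)+\eta kB/n$, we obtain
$$f(S_k)-\rho V+\varepsilon\ge\frac{a+\varepsilon}{13}+\frac{\eta kB}{2000n}-105\eta\Sigma\ge\Big(\frac1{2000}-105\eta\Big)\Sigma\ge\eta\vartheta B.$$
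This completes the proof of Proposition 5. ∎

### 4.4 Arbitrary confidence and unknown amplitude

Summing batch means along an ordering of a set of size at most $k$ estimates its value. Accuracy $\zeta$ with failure probability $p$ costs at most $k+2k^2\zeta^{-2}\log(2/p)$ observations.

**Proposition 7.** *Given $B\ge\varepsilon$, there is a procedure with expected cost $\lesssim n\ell+\Gamma(B)$ on every $f$. If $B\le U$, its output has value at least $\rho V-\varepsilon$, except with probability $3e^{-\ell}$.*

*Proof.* Take $K=\min\{\ell,k\vartheta\}$ and run Algorithm 1 independently $r=\lceil\ell/K\rceil$ times. These runs have the claimed cost. If $B\le U$, fewer than $r/4$ outputs violate (6), except with probability $2^re^{-2Kr}\le e^{-\ell}$.

Put $\zeta=\eta\vartheta B/4$. For $s=1,2,\dots$, perform the following trial with fresh observations.

1. Estimate each output to accuracy $\zeta$, with failure probability $\exp(-8-8(\ell+s)/r)$. Let $M$ be a median of the estimates.
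2. Choose one output uniformly and estimate it again to accuracy $\zeta$, with failure probability $e^{-\ell-s}$. Return it if this estimate is at least $M-2\zeta$.

By a union bound over subsets, fewer than $r/8$ estimates in step 1 are inaccurate, except with probability $e^{-\ell-s}$. In that case at least $3r/8$ outputs have value at least $M-\zeta$. So each trial returns with probability at least $1/4$, whatever the outputs are. Trial $s$ costs $\lesssim(k+k^2\zeta^{-2})(\ell+s)$, and the expected total is $\lesssim n\ell+\Gamma(B)$.

All these accuracy events, and the event concerning (6), hold together except with probability $e^{-\ell}(1+2\sum_se^{-s})<3e^{-\ell}$. On their intersection, more than half of the outputs satisfy (6) and are accurately estimated. Thus $M\ge\rho V-\varepsilon+3\zeta$ in every trial, and the returned set has value at least $M-3\zeta$. ∎

*Proof of Theorem 2.* Let $J$ be the least positive integer with $4^J\ge\Phi(\varepsilon)$. Put $m_s=\min\{s,1+|J-s|\}$ and $\varepsilon_s=k2^{-s}$. Stage $s=1,2,\dots$ has three steps.

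1. Run Algorithm 1 with tolerance and scale both $\varepsilon_s$, and with $K=1$.
2. Estimate its output value by $\hat v_s$, to accuracy $\varepsilon_s$ with failure probability $e^{-\ell}/(16m_s^2)$.
3. Put $B=\varepsilon+(\hat v_s-\varepsilon_s)_+$. If $\Phi(B)\le4^s$, finish by calling Proposition 7 with the original tolerance.

The last stage $N$ is at most $J$. All estimates in step 2 are accurate except with probability $e^{-\ell}$, and then $B\le U$. The total failure probability is at most $4e^{-\ell}=\delta$.

Let $s_*$ be the least positive integer with $4^{s_*}\ge100\Phi(U)$. For $s\ge s_*$ we have $\varepsilon_s\le U/10$. With conditional probability at least $7/8$, such a stage obtains $B\ge\varepsilon+\rho V-3\varepsilon_s\ge U/4$. Then $\Phi(B)\le16\Phi(U)$ and the stage is the last. Hence
$$\mathbb P(N\ge s_*+j)\le8^{-j},\qquad\mathbb E4^N\lesssim4^{s_*}\lesssim1+\Phi(U).$$
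Treating $B\ge U$ and $B<U$ separately gives
$$\Gamma(B)\le\Gamma(U)+n4^N\Big(1+\frac\ell{k\theta(U)}\Big).$$
The final call therefore has expected cost $\lesssim n\ell+\Gamma(U)$.

Steps 1 and 2 of stage $s$ cost $\lesssim4^s(n+\ell+\log m_s)$ in expectation. Since $\log m_s\le\log m_{s_*}+|s-s_*|$, their expected total is
$$\lesssim(1+\Phi(U))(n+\ell+\log m_{s_*}).$$
If $\Phi(U)\le1$, then $m_{s_*}\le4$. Otherwise $1\le\Phi(\varepsilon)/\Phi(U)\le(U/\varepsilon)^2$ gives $m_{s_*}\lesssim\log(eU/\varepsilon)$. This proves (3).

For $C_A^*$, note that $s_*$ varies by $O(1)$ over $A\le V\le2A$. In the definition of $m_s$, replace $J$ by the value of $s_*$ at $V=A$. The algorithm stays correct on all of $\mathcal F_n$, and now $m_{s_*}=O(1)$ on this range. ∎

## 5 Tournaments near and above the critical budget

A uniform $k$-set has expected value at least $(k/n)V$. When $k/n$ is near $\rho$, we therefore need a selector that never loses to a uniform choice, even in exponential moment.

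Draw $2^{L+1}$ independent uniform labels from $[n]\setminus S$ and play a knockout tournament. The final has depth $0$ and the first matches have depth $L$. A match at depth $m$ takes $\lceil256\Lambda^24^{-m}\rceil$ fresh observations of each contestant, and the larger mean advances. The cost is $\lesssim2^L+\Lambda^2$. Let $v$ be the marginal of a uniform label in $[n]\setminus S$, and let $v^*$ be that of the champion.

**Lemma 8 (Tournament moment).** *Suppose $0\le\lambda\le\Lambda$ and $\lambda a\le2^L/4$. For every nondecreasing $1$-Lipschitz function $\psi$,*
$$\mathbb Ee^{-\lambda\psi(v^*)}\le e^{-\lambda\mathbb E\psi(v)}.\tag{9}$$
*If $2\lambda$ also meets these conditions and $\mu\le\mathbb Ev$, then*
$$\mathbb Ee^{-\lambda(v^*-\mu)}\le1-\tfrac12\big(1-e^{-\lambda\mathbb E(v-\mu)_+}\big)^2.\tag{10}$$

*Proof.* The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. So with $N$ observations each and gap $D$, the better contestant wins with odds at least $e^{D\sqrt N/2}$. Put $\lambda_m=\lambda2^{-m}$. At depth $m$, if the contestants have $\psi$-values $x,x'$, the larger wins with odds at least $e^{8\lambda_m|x-x'|}$.

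At depth $L$, let $Y,Y'$ be the contestants' values of $\lambda_L(\psi(v)-\mathbb E\psi(v))$, and let $Y^*$ be the winner's. Both $|Y|$ and $D=|Y-Y'|$ are at most $1/4$. Hence
$$\mathbb EY^*\ge\tfrac12\mathbb E[D\tanh(4D)]\ge\mathbb ED^2=2\mathbb EY^2\ge\mathbb E(Y^*)^2.$$
Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-Y^*}\le1$.

At depth $m<L$, let $p$ be the probability that the larger value wins, and put $z=\lambda_m|x-x'|/2$. The bound $p/(1-p)\ge e^z$ implies $pe^{-z}+(1-p)e^z\le1$. Thus the winner's value $x^*$ satisfies
$$\mathbb E[e^{-\lambda_mx^*}\mid x,x']\le e^{-\lambda_{m+1}x}e^{-\lambda_{m+1}x'}.$$
The two subtrees are independent, so induction gives (9).

For (10), put $Q=e^{-\lambda(v^*-\mu)}$. Applying (9) at $2\lambda$ gives $\mathbb EQ^2\le1$. Therefore
$$\mathbb EQ\le1-\tfrac12\mathbb E(1-Q)^2\le1-\tfrac12\big(\mathbb E(1-Q)_+\big)^2.$$
Now apply (9) with $\psi(v)=(v-\mu)_+$. ∎

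*Proof of Theorem 1.* Put $\bar\gamma=\max\{\gamma,\sqrt{\ell/n}\}$. If $\bar\gamma>10^{-4}$, then (4) implies (2). Otherwise $n\ge10^8$, $k\ge n/2$ and $\ell\le k$. Put $K=n\bar\gamma^2\ge\ell$.

Choose the first item by $\mathrm{Scan}(\varepsilon/(130K),K)$. Choose each of the other $k-1$ items by a tournament with
$$\Lambda=10^8K/\varepsilon,\qquad L=\lceil\log_2(4\cdot10^8K)\rceil.$$
The expected cost is $\lesssim nK^2/\varepsilon^2$, as required. Every $\lambda\le10^8K/(a+\varepsilon)$ meets the conditions for (9).

Write $p=k/n$, $R_j=V-f(S_j)$ and $\mu_j=R_j/(n-j)$. Submodularity gives $\mathbb Ev\ge\mu_j$ in round $j$. Let $X_j$ be the gain of that round minus $\mu_j$. Unfolding the recurrence gives
$$R_k=\frac{n-k}{n-1}R_1-X,\qquad X=\sum_{j=1}^{k-1}\omega_jX_j,\qquad\omega_j=\frac{n-k}{n-j-1}\in[1-p,1].$$
Since $V/n\le pa$, we have $\frac{n-k}{n-1}(V-a)\le(1-p)V-(1-p)^2a$. When the scan succeeds, it follows that
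$$f(S_k)-\rho V+\varepsilon\ge(p-\rho)V+(1-p)^2a+\frac\varepsilon2+X\ge-\gamma V+\frac{a+\varepsilon}{30}+X.\tag{11}$$
The last step uses $(p-\rho)V\ge a/30$ if $p\ge2/3$, and $(1-p)^2\ge1/9$ otherwise.

*Case 1: $\gamma V\le(a+\varepsilon)/60$.* Take $\lambda=60\ell/(a+\varepsilon)$. Iterating (9) gives $\mathbb Ee^{-\lambda X}\le1$. So $X\ge-(a+\varepsilon)/60$ except with probability $e^{-\ell}$, and then (11) is nonnegative.

*Case 2: $\gamma V>(a+\varepsilon)/60$.* Then $p<\rho$ and $\omega_j\ge1/3$. Take $\lambda=10^5K/(\bar\gamma V)$, so that $2\lambda\le10^8K/(a+\varepsilon)$. In a round $j\le n/8$ with $R_j\ge V/e$, the unselected optimal items give
$$\mathbb E(v-\mu_j)_+\ge\frac{R_j-k\mu_j}{n-j}\ge\mu_j\Big(\frac1e-\frac18\Big)\ge\frac V{12n}.$$
Put $z=10^5\bar\gamma/36\le1$. By (10), such a round has $\mathbb E[e^{-\lambda\omega_jX_j}\mid\text{past}]\le e^{-z^2/8}$. Every other round has conditional moment at most one.

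If some $R_j<V/e$, the target is already met. Otherwise there are at least $n/9$ rounds of the first kind. Markov's inequality for the compensated exponential supermartingale shows that, except with probability $e^{-\ell}$, either the target is met or
$$\lambda X\ge nz^2/72-\ell\ge10^5K.$$
In the latter case $X\ge\gamma V$, and (11) is nonnegative.

In both cases the total failure probability is at most $2e^{-10K}+e^{-\ell}\le\delta$. ∎

## 6 Lower bounds for the returned set

We use the stopped change-of-measure inequality (see Kaufmann et al., 2016, Lemma 1). If the oracle means under two laws differ by $D_t$ at query $t$, every event $\mathcal E$ determined at termination satisfies
$$\mathrm{kl}(\mathbb P(\mathcal E),\mathbb P'(\mathcal E))\le\tfrac12\mathbb E\sum_{t\le T}D_t^2.\tag{12}$$
Here $\mathrm{kl}$ is binary relative entropy. The event may also involve a hidden parameter that has the same prior under both laws.

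We also use truncation. Suppose a correct algorithm has expected cost at most $T_0/10$ on a family. Stop it with empty output if it would exceed $T_0$ observations. It still succeeds with probability at least $0.85$ on that family.

### 6.1 Additive instances

**Proposition 9 (Cost of confidence).** *Let $k\le0.9n$, $\delta\le0.05$ and $A\ge0$. On $f_0(S)=A|S|/k$, every correct algorithm has*
$$\mathbb E_0T\gtrsim n\ell\min\{k,\ell\}/(A+\varepsilon)^2.$$

*Proof.* Assume $\mathbb E_0T<\infty$, and pad the output to size $k$. Put
$$\ell_0=\log(1/\delta),\qquad s=\max\{1,\lfloor\min\{k,\ell_0\}/20\rfloor\},\qquad d=2(A+\varepsilon)/s.$$
For a uniform $s$-set $G$, consider $f_0(S)+d|S\cap G|$. On this instance, $\mathcal E=\{C\cap G=\varnothing\}$ is a failure.

Under $f_0$, with $G$ independent, $\mathcal E$ has probability $\beta=\binom{n-k}s/\binom ns$ given any transcript. We have $\beta\ge1/10$ if $s=1$, and $\beta\ge20^{-s}$ otherwise. Hence $\log(\beta/\delta)\ge\ell_0/5$.

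Let $N_i$ count the observations of label $i$, and let $W_i$ be their sum centered under $f_0$. Then $\mathbb E_0W_i^2=\mathbb E_0N_i$. The log-likelihood ratio is $L_G=\sum_{i\in G}(dW_i-d^2N_i/2)$, and correctness gives $\delta\ge\beta\,\mathbb E_0[e^{L_G}\mid\mathcal E]$.

Conditioning on $\mathcal E$ leaves the transcript law unchanged and makes $G$ uniform outside $C$. With $x=d\sqrt{\mathbb E_0T/n}$, the Jensen and Cauchy–Schwarz inequalities give
$$\log\frac\delta\beta\ge\frac s{n-k}\,\mathbb E_0\sum_{i\notin C}\Big(dW_i-\frac{d^2N_i}2\Big)\ge-10s\Big(x+\frac{x^2}2\Big).$$
As $\ell_0/s\ge1$, this forces $x^2\gtrsim\ell_0/s$, which is the claim. ∎

*Proof of Theorem 3(a).* Proposition 9 with $A=0$ gives the confidence term. That term dominates unless $k\gamma^2$ exceeds a large constant, which we now assume.

Put each label in $G$ independently with probability $\pi=k/(2n)$, and let $f(S)=d|S\cap G|$ with $d=8\varepsilon/(\gamma k)$. Consider any algorithm with at most $T_0=c\gamma^2n/d^2$ observations, where $c$ is a small constant. Given its transcript, the indicators $\chi_i=\mathbf 1\{i\in G\}$ are independent. Call their conditional means $\pi_i$.

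The quantity $\mathbb E|\pi_i-\pi|$ equals $2\pi(1-\pi)$ times the total variation distance between the transcript laws given $\chi_i=0$ and given $\chi_i=1$. By (12) and Pinsker's inequality, it is at most $\pi d\sqrt{\mathbb EN_i}$.

Put $c_i=\mathbf 1\{i\in C\}-\rho$. Then
$$|C\cap G|-\rho|G|=\pi\sum_ic_i+\sum_ic_i(\pi_i-\pi)+\sum_ic_i(\chi_i-\pi_i).$$
The first term is at most $-\gamma k/2$. The second has mean absolute value at most $\pi d\sqrt{nT_0}=\sqrt c\,\gamma k/2$. The third has second moment at most $k/2$.

So with probability at least $1/2$, the sum is at most $-\gamma k/4$ and $|G|\le k$. On this event $f(C)\le\rho V-2\varepsilon$. Truncation gives $C^*\ge T_0/10\gtrsim nk^2\gamma^4/\varepsilon^2$. ∎

### 6.2 A hidden optimum among attractive decoys

We now prove Theorem 3(b). Under its hypotheses, Proposition 8 of [A] states that every correct algorithm has expected cost at least $\max\{n/6,nk^2/(32A^2)\}$ on some additive instance with $V=A$. This gives the term $n$. Together with Proposition 9, it gives the whole bound when $\theta(A)>1/160000$.

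In the remaining case, put
$$\alpha=1600\,\theta(A)\le\frac1{100},\qquad p=\frac{2k}n,\qquad\pi=\frac p\alpha\le\frac1{800},\qquad B=\frac A\rho,\qquad h=\frac{16\alpha B}k.$$
Then $\alpha k\ge1600$ and $\varepsilon\le\alpha B$.

**The instances.** Let $\phi(y)=1$ for $y\le0$, and $\phi(y)=(1-y)e^y$ for $0\le y\le1$. For $G\subseteq H\subseteq[n]$, define
$$Q(s,g)=e^{-s}\big(7\alpha+\phi(g-\alpha-\alpha s)\big),$$
$$\Psi_G(S)=1+7\alpha-Q\Big(\frac{|S|}k,\min\Big\{1,\frac{|S\cap G|}k\Big\}\Big),\qquad f_{G,H}(S)=B\Psi_G(S)+h|S\cap H|.$$

To check submodularity, write $\partial_0=\partial_s$, $\partial_1=\partial_s+\partial_g$ and $y=g-\alpha-\alpha s$. The function $Q$ has a Lipschitz gradient. Since $-e\le\phi'\le0$, we have $\partial_1Q\le\partial_0Q\le0$. All second derivatives in these two directions equal $Q>0$ when $y<0$. When $y>0$,
$$\begin{aligned}
e^s\partial_0^2Q&=7\alpha+e^y\big(1-y-2\alpha y-\alpha^2(1+y)\big)\ge0,\\
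e^s\partial_0\partial_1Q&=7\alpha+\phi-(1-2\alpha)\phi'-\alpha(1-\alpha)\phi''\ge0,\\
e^s\partial_1^2Q&=7\alpha+e^y\big(2\alpha-\alpha^2(1+y)\big)\ge0.
\end{aligned}$$
Adding an item moves $(s,g)$ by $1/k$ in direction $0$ or $1$. As the context grows, an item's direction can change only from $1$ to $0$, which cannot raise its gain. Thus $f_{G,H}\in\mathcal F_n$.

Every optimum lies in $[\rho B,(1+23\alpha)B]\subseteq[A,2A]$. If $|G|\ge k$, then $Q(1,1)\le7\alpha$ gives $V\ge(1+16\alpha)B$. Hence the output fails whenever
$$|G|\ge k,\qquad|C\cap G|\le\alpha k,\qquad|C\cap H|\le k/4,\tag{13}$$
because its value is then at most $B(\rho+7\rho\alpha+4\alpha)<\rho V-\alpha B$.

**Lemma 10 (Information in one query).** *Fix a query $(S,i)$ and a set $F$. Suppose labels belong to $G$ independently, each with probability at most $\alpha$, and with probability at most $4p$ outside $F$. Then*
$$\mathbb E\Big[\big(\Delta_{\Psi_G}(S,i)-\Delta_{\Psi_\varnothing}(S,i)\big)^2\,\mathbf 1\{|G\cap F|\le\alpha k/2\}\Big]\lesssim\frac{\alpha p}{k^3}.$$

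*Proof.* Put $s=|S|/k$, $Y=|(S\cap G)\setminus F|$ and $Z=|Y-\mathbb EY|$. On the indicated event, $ky\le Y-\alpha|S|\le Z$ along the step that adds $i$.

We have $\Psi_G-\Psi_\varnothing=e^{-s}(1-\phi(y))$, with $0\le1-\phi(y)\le y_+^2$ and $|\phi'(y)|\le3y_+$. Differentiating along the step bounds the absolute difference of marginals by
$$\frac{e^{-s}}k\Big(\frac{Z^2}{k^2}+\frac{3Z}k\big(\alpha+\mathbf 1\{i\in G\}\big)\Big).$$
Since $i\notin S$, the indicator is independent of $Z$. With $v=4pks$, we have $\mathbb EZ^2\le v$ and $\mathbb EZ^4\le v+3v^2$. The factor $e^{-2s}$ absorbs the powers of $s$, so the mean square is
$$\lesssim k^{-2}\big(p/k^3+p^2/k^2+\alpha p/k\big)\lesssim\alpha p/k^3.\qquad∎$$

**The confidence term.** Let $H=G$ contain each label independently with probability $p$, and compare $f_{G,G}$ with $f_{\varnothing,\varnothing}$. Under the latter, the transcript is independent of $G$, so (13) has probability at least $0.9$. Under the former, it has probability at most $\delta$.

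By Lemma 10 with $F=\varnothing$, the mean squared difference at each query is $\lesssim ph^2+B^2\alpha p/k^3\lesssim B^2\alpha^2/(nk)$. Inequality (12) now gives
$$\mathbb E_{f_{\varnothing,\varnothing}}T\gtrsim\frac{nk\ell}{A^2\theta(A)^2}.$$

**The leading term.** Put each label in $H$ independently with probability $\pi$, and each member of $H$ in $G$ independently with probability $\alpha$. Consider any algorithm with at most $T_0=c\,nk^2/(\alpha B^2)$ observations, where $c$ is a small constant.

First let $\mathbb P_0$ be the law under which observations come from $f_{\varnothing,H}$. After subtracting a known mean, each observation of label $i$ is $N(h\mathbf 1\{i\in H\},1)$. Let $F_t$ be the set of labels whose likelihood ratio, for $i\in H$ against $i\notin H$, has reached $4$ by time $t$. Let $F$ be its final value. These sets are functions of the transcript. Given the transcript at time $t$, the labels' memberships are independent, and a label outside $F_t$ belongs to $H$ with probability at most $4\pi$.

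Let $r_1$ and $r_0$ be the probabilities that $i\in F$ given $i\in H$ and given $i\notin H$. Changing measure at the first crossing gives $r_0\le r_1/4$. Hence
$$r_1/4\le(\sqrt{r_1}-\sqrt{r_0})^2\le\mathrm{kl}(r_0,r_1)\le\tfrac12h^2\,\mathbb E_0[N_i\mid i\notin H].$$
Summing over $i$ gives $\mathbb E_0|F\cap H|\le3\pi h^2T_0=1536ck\le k/200$. Also $\mathbb E_0|(C\setminus F)\cap H|\le4\pi k\le k/200$. Given $H$, the set $G$ is independent of the transcript, so $\mathbb E_0|(C\cup F)\cap G|\le\alpha k/100$. By Markov's inequality and a Chernoff bound for $|G|$, the event
$$\mathcal E=\{|G|\ge k,\ \ |C\cap H|\le k/4,\ \ |(C\cup F)\cap G|\le\alpha k/2\}$$
has $\mathbb P_0(\mathcal E)\ge0.9$.

Next let $\mathbb P'$ answer query $t$ from $f_{G,H}$ if $|F_{t-1}\cap G|\le\alpha k/2$, and from $f_{\varnothing,H}$ otherwise. Apply Lemma 10 to the $\mathbb P_0$-posterior before each query. By (12),
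$$\mathrm{kl}(\mathbb P_0(\mathcal E),\mathbb P'(\mathcal E))\lesssim T_0B^2\alpha p/k^3=2c.$$
For small $c$, Pinsker's inequality gives $\mathbb P'(\mathcal E)\ge0.8$.

On $\mathcal E$ the switch never occurs, so $\mathcal E$ has the same probability under the true oracle $f_{G,H}$. Since $\mathcal E$ implies (13), the algorithm fails with probability at least $0.8$. Truncation gives $C_A^*\ge T_0/10\gtrsim n\Phi(A)$. This completes the proof of Theorem 3. ∎

## 7 Related guarantees and sources of the techniques

**Noisy greedy selection.** Singla et al. (2016), Jawanpuria et al. (2024) and Chen et al. (2025) combine greedy selection with adaptive estimation. From [A] we take the model, the initial singleton and its finite-$k$ reserve, the use of exponential moments for signed deficits, and the idea of probing for scale. Inequality (9) is a noisy counterpart of its sample-maximum lemma. Its amplitude upper bound is $\widetilde O(n+nk^2/(\varepsilon+A/k)^2)$. It also proves the lower bound $\Omega(nk^3/A^2)$ for $k\ge4$, $A\ge10k\varepsilon$ and $n\ge64k^2$, which Theorem 2 shows to be tight up to the additive $n$ at fixed $\delta$.

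**Exact oracles.** Random candidate sets come from Mirzasoleiman et al. (2015). Crediting a randomized step for selecting an optimal item appears in the subsampling analysis of Feldman et al. (2017). Filmus et al. (2024) show that larger $k/n$ permits approximation ratios above $\rho$. Our hard function modifies the two-type function of [A], and hides $G$ by flattening, as in Nemhauser & Wolsey (1978) and Vondrák (2013). The additional set $H$ prevents the learner from identifying a member of $G$ and using it to probe large contexts.

**Identification and regret.** For additive top-$k$ selection with the stronger target $V-\varepsilon$, Zhou et al. (2014) obtain the order in (4). Our handicaps resemble the perturbations of Kalai & Vempala (2005). Tournaments that spend more on later matches go back to Feige et al. (1994). Proposition 7 first estimates a quantile and then tests a candidate, as do Gong & Sellke (2023). The coordinatewise comparisons in Section 6 follow Castro (2014). Tajdini et al. (2024) study regret under noisy set values, which is a different feedback model.

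**Discussion.** The order $nk^2/\varepsilon^2$ is forced only when the budget is bounded away from the critical value $\rho n$ from below, and the optimum is comparable to the tolerance, at least for fixed $\delta$ and large $k$. Several points remain open. For $A\theta(A)>\sqrt k$, our bounds on $C_A^*$ differ by the additive terms $n$ and $n\log(1/\delta)$. We have not determined $C_A^*$ for $k>n/8$, or $C^*$ for $k>0.9n$. The proofs use Gaussian noise, and the constants are not intended for practical use.

## References

[A] Anonymous. Near-optimal sample complexity for PAC submodular maximization. Submission to ICLR 2027, 2026.

R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

W. Chen, S. Xing, and V. G. Crawford. Adaptive threshold sampling for pure exploration in submodular bandits. *UAI*, 2025.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

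M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. arXiv:1704.01652, 2017.

Y. Filmus, R. Schwartz, and A. V. Smal. Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.

X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

P. Jawanpuria, B. Mishra, and K. S. Gurumoorthy. Revisiting stochastic submodular maximization with cardinality constraint: A bandit perspective. *TMLR*, 2024.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

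B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

A. Singla, S. Tschiatschek, and A. Krause. Noisy submodular maximization via adaptive sampling with applications to crowdsourced image collection summarization. *AAAI*, 2016.

A. Tajdini, L. Jain, and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*, 2024.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

Y. Zhou, X. Chen, and J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*, 2014.
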